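# Communication-Optimal Subdata Selection for Big Data Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large data sets are often stored by columns. The information-based optimal subdata selection (IBOSS) algorithm of Wang, Yang and Stufken suits such storage, because it looks at one covariate at a time, but it is not D-optimal for correlated covariates. We ask whether any method with comparable communication can do better. Under a spectral gap condition, we prove that the points selected by an arbitrary interactive protocol have a density bounded by a sum of functions of one covariate each. The total mass of the bound is linear in the number of bits exchanged per selected point. For $k$ points selected from $n$ normal covariate vectors with a $p\times p$ correlation matrix $\rho$, this has the following consequences as $n/k\to\infty$: (i) IBOSS, whose D-efficiency tends to $|\rho|^{1/p}$, is optimal among all protocols that use $(n/k)^{o(1)}$ bits per point; (ii) its own $\log_2(n/k)$ bits per point are necessary for this efficiency; (iii) for growing $k$, the best efficiency at every polynomial budget is the value of an explicit convex program; (iv) full efficiency requires polynomially many bits per point unless the covariates are uncorrelated. The optimality of IBOSS extends to growing $p$ under exchangeable correlation, and it fails for uniform covariates.

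## 1 Introduction

When a regression data set is too large to analyze, or its responses are expensive to measure, one keeps $k$ of the $n$ data points and fits the model to them. Wang, Yang and Stufken (2019) proposed choosing the points so that the determinant of the information matrix is large. Their IBOSS algorithm visits the $p$ covariates in turn. For each, it takes the points with the $r=k/(2p)$ smallest and the $r$ largest values among those not yet taken. They note that this is convenient for distributed data, since each covariate can be handled separately.

Later work shows how much more is possible when whole rows are available. Building on bounded designs (Wynn, 1977), Pronzato and Wang (2021) select asymptotically optimal subdata sequentially. Glemser and Schwabe (2023) show that, for elliptical covariates, the optimal rule keeps the points with the largest Mahalanobis distances. Yang et al. (2026) compute nearly optimal subdata for a given data set, and report a D-efficiency of about 72% for IBOSS with ten correlated normal covariates.

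All of these methods combine different columns in every row. If the columns are held by different machines, that is the expensive operation. This raises a question: **is the inefficiency of IBOSS a defect of the algorithm, or the unavoidable price of keeping the columns apart?** The answer is not obvious. The machines could exchange hashes, sketches and partial lists over many rounds, and correlation lets each machine predict the other columns.

To our knowledge, existing communication bounds do not settle this. Huang et al. (2022) give a worst-case lower bound for regression coresets on column-partitioned data. Fagin (1999) studies access to independent sorted lists. For set disjointness, Babai, Frankl and Simon (1986) and Dershowitz, Oshman and Roth (2021) treat the hardest product distributions, and Bottesch, Gavinsky and Klauck (2015) treat the hardest distributions with bounded mutual information. We need a bound for a prescribed correlated distribution that covers every region in which rows might be sought. Closest in spirit is the result of Hadar et al. (2019) that, for estimating a normal correlation between two machines, sending the index of a maximum is asymptotically minimax.

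In this paper we prove such a bound. It says that no protocol does much better than one in which each machine nominates rows by looking at its own column, after which the subdata are chosen among the nominees. The proof uses the conditional information cost and the Hellinger geometry of transcripts from Bar-Yossef et al. (2004). The new step is an additive minorant for a product function with small variance (Lemma 1). For normal covariates the bound gives the exact limiting tradeoff between communication and D-efficiency.

Section 2 describes protocols and states the general bound. Section 3 applies it to the information matrix and gives a two-stage algorithm. Section 4 determines the best attainable efficiencies, and Section 5 evaluates them in an example. Section 6 concludes. All proofs are in the appendix.

## 2 The framework

Consider the model $y_i=\beta_0+z_i^{\rm T}\beta_1+\varepsilon_i$, $i=1,\dots,n$, with uncorrelated errors of equal variance. The rows $z_i$ of the covariate matrix $Z$ are i.i.d. with distribution $F$ on $\mathbb R^p$, where $p\ge2$. For a set $S$ of $k$ rows with mean $\bar z_S$, let
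$$
C(S)=\frac1k\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^{\rm T},\qquad \psi(S)=|C(S)|^{1/p}.
$$
The determinant of the information matrix is proportional to $|C(S)|$, so D-optimal subdata maximize $\psi$. The *efficiency* of a selection rule is $\mathrm E\psi(S)/\mathrm E\max_{S'}\psi(S')$. Throughout, $N=n/k$ and $L=\log N$, and $\preceq$ is the Loewner order.

Machine $j$ holds column $j$ of $Z$. All machines share a random seed $R$ that is independent of $Z$. In a *protocol*, they write bits on a common board. The seed and the board determine who writes next and when to stop. Each bit is a measurable function of the seed, the board and the writer's column. The protocol stops on every input, and $S$ is a function of $R$ and the final transcript $\Pi$.

A protocol has *cost* at most $b$ if the expected length of $\Pi$ is at most $kb$ bits. Rounds and local computation are unrestricted, and the protocol may depend on $F$. In IBOSS each machine writes a subset of size $2r$, so its cost is at most
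$$
\frac pk\left\lceil\log_2\binom n{2r}\right\rceil\le\log_2(epN)+1. \tag{1}
$$

### 2.1 Analysis of arbitrary protocols

We describe a rule by its *mean design*, the probability measure
$$
\xi(A)=k^{-1}\,\mathrm E\,\#\{i\in S:z_i\in A\}.
$$
Every rule satisfies $d\xi/dF\le N$, which is the usual constraint for bounded designs. Limited communication adds a second constraint.

Let $z\sim F$, and let $z_{-j}$ denote $z$ without its $j$th coordinate. We assume that there is a constant $K\ge1$ such that, for all bounded measurable $g$,
$$
\mathrm{Var}\{g(z)\}\le K\sum_{j=1}^p\mathrm E\,\mathrm{Var}\{g(z)\mid z_{-j}\}. \tag{2}
$$
Equivalently, the random-scan Gibbs sampler for $F$ has spectral gap at least $1/(pK)$.

For independent covariates, the Efron–Stein inequality gives $K=1$. For $\mathcal N(0,\rho)$, Amit (1996) shows that (2) holds with $1/K=\lambda_{\min}(\Delta^{-1/2}\rho^{-1}\Delta^{-1/2})$, where $\Delta$ is the diagonal part of $\rho^{-1}$. Hence one may take $K=\lambda_{\max}(\rho)/\lambda_{\min}(\rho)$. Condition (2) is preserved when the covariates are transformed one by one, so it also covers lognormal covariates and all nonsingular normal copulas.

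**Theorem 1.** *Suppose that (2) holds. For every $n$, $k$ and protocol of cost at most $b$, there are functions $\phi_1,\dots,\phi_p\ge0$ on $\mathbb R$ such that, for $F$-almost every $x$,*
$$
\frac{d\xi}{dF}(x)\le\sum_{j=1}^p\phi_j(x_j),\qquad\text{and}\qquad \sum_{j=1}^p\int\phi_j(x_j)\,dF(x)\le m:=2+135p^3K^2b. \tag{3}
$$
*Moreover, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\xi\|F)\le\Lambda:=\min(L,\,b\log2)$.*

**Remark 1.** Suppose that machine $j$ nominates row $i$ with probability $\phi_j(z_{ij})/N$, and that only nominees can be selected. This scheme obeys (3) and nominates at most $km$ rows on average. Theorem 1 says that every protocol obeys the constraint of such a scheme, with a number of nominees proportional to the number of bits. The theorem involves no regression model or optimality criterion.

**Remark 2.** Some dependence on $F$ is necessary. Let the first of two covariates be a fair bit, and let the second differ from it with probability $\epsilon$. Comparing parities of $\lceil1/\epsilon\rceil$ rows and bisecting finds a discordant row with probability at least $0.4$, using $O\{\log(1/\epsilon)\}$ bits. Discordance is independent of each covariate, so a bound of the form (3) needs $m\ge0.4/\epsilon$. Here interaction beats nomination exponentially.

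## 3 The D-optimality criterion and a two-stage algorithm

Shifting or scaling a column does not change efficiencies. We therefore take normal covariates to be $\mathcal N(0,\rho)$, with $\rho$ a nonsingular correlation matrix. The next result holds for all $n$, $k$ and $p$.

**Theorem 2.** *Let $F=\mathcal N(0,\rho)$, and let $m$ and $\Lambda$ be as in Theorem 1. For every protocol of cost at most $b$ there is a diagonal matrix $T\succeq0$, with $\mathrm{tr}\,T\le(1+\sqrt{2\Lambda+2\log p})^2$, such that for all $G\succeq0$,*
$$
\big[\mathrm E\,\mathrm{tr}\{GC(S)\}\big]^{1/2}\le\big[\mathrm{tr}\{G(\rho+\rho T\rho)\}\big]^{1/2}+\big\{2\lambda_{\max}(G\rho)\log m\big\}^{1/2}. \tag{4}
$$

**Remark 3.** For fixed $k$, Theorem 6 of Wang, Yang and Stufken (2019) shows that IBOSS has $C(S)\approx(2L/p)\rho^2$. The squared correlation matrix is the source of its inefficiency. By (4), when $p$ is fixed and $\log b=o(L)$, every protocol has $\mathrm EC(S)\preceq\rho T\rho+o(L)\mathbf I$, with $T$ diagonal and $\mathrm{tr}\,T\le2L$. To first order, the only remaining freedom is how to divide the subdata among the covariates.

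With a larger budget, Remark 1 suggests nominating as many extreme points as can be afforded and then discarding most of them. This is relevant when responses are so expensive that only $k$ can be measured.

**Algorithm 1 (nominate and thin).** Let $s$ be an integer with $k\le2s\le n$.

1. Each machine writes the set of rows holding its $s$ smallest and $s$ largest entries.
2. For every row so nominated, each machine writes its entry rounded to the nearest integer, as a sign followed by a unary code.
3. Return a set of $k$ nominees that maximizes $\psi$ computed from the rounded entries.

**Remark 4.** The algorithm has two rounds and does not use $\rho$. Step 3 needs no communication, and we do not count its computing time. In practice it could be replaced by the method of Yang et al. (2026).

## 4 Properties of the best protocols

Let $\mathrm{Eff}(b)$ be the supremum of the efficiency over protocols of cost at most $b$. Let $v_j$ be the $j$th column of $\rho^{1/2}$, which is a unit vector. For $0\le\gamma\le1$, define
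$$
\mathcal U_\gamma=\Big\{u:\|u\|=1,\ \max_j(v_j^{\rm T}u)^2\ge1-\gamma\Big\},\qquad
\mathcal E(\gamma)=\max_\nu\Big|\,p\int uu^{\rm T}d\nu\,\Big|^{1/p},
$$
where $\nu$ ranges over probability measures on $\mathcal U_\gamma$. Thus $\mathcal E(\gamma)$ is the value of a D-optimal design problem on $2p$ spherical caps.

**Theorem 3.** *Let $F=\mathcal N(0,\rho)$ be fixed. Let $k=2pr$ and $b\ge1$ depend on $n$ in any way such that $N\to\infty$.*

*(i) The efficiency of IBOSS tends to $|\rho|^{1/p}$. If $\log b=o(L)$ and $b/\log_2N\to\alpha\in[0,\infty]$, then*
$$
\mathrm{Eff}(b)\to\min(\alpha,1)\,|\rho|^{1/p}.
$$

*(ii) If $(\log b)/L\to\gamma\in(0,1)$, then $\limsup\mathrm{Eff}(b)\le\mathcal E(\gamma)$. If also $k\to\infty$, then Algorithm 1 with $s=\lfloor kb/L^2\rfloor$ eventually has cost at most $b$, and its efficiency tends to $\mathcal E(\gamma)$.*

For fixed $k$, the limit for IBOSS itself is essentially contained in the theorem cited in Remark 3. What is new is that no cheap protocol exceeds it.

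The best efficiency grows linearly in $b$ up to $\log_2N$, which by (1) is asymptotically the cost of IBOSS. It is then constant over all larger subpolynomial budgets. Thus IBOSS attains the best efficiency in this whole range, at the smallest possible cost. The next theorem describes what polynomial budgets add.

**Theorem 4.** *(i) $\mathcal E(\gamma)$ is the maximum of $|p\sum_jM_j|^{1/p}$ over matrices $M_1,\dots,M_p\succeq0$ satisfying*
$$
\sum_j\mathrm{tr}\,M_j=1,\qquad v_j^{\rm T}M_jv_j\ge(1-\gamma)\,\mathrm{tr}\,M_j,\quad j=1,\dots,p.
$$

*(ii) $\mathcal E(0)=|\rho|^{1/p}$, and there is a smallest $\gamma^*$ with $\mathcal E(\gamma^*)=1$. It satisfies $\gamma^*\le1-1/p$, and $\gamma^*>0$ unless $\rho=\mathbf I$.*

*(iii) Let all correlations equal $\rho_0\in[0,1)$. Put $\theta_0=\arccos\sqrt{\{1+(p-1)\rho_0\}/p}$ and $\theta=\min(\theta_0+\arcsin\sqrt\gamma,\ \arccos p^{-1/2})$. Then*
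$$
\mathcal E(\gamma)=(p\cos^2\theta)^{1/p}\Big(\frac{p\sin^2\theta}{p-1}\Big)^{1-1/p},\qquad
\gamma^*=1-\frac{\{\sqrt{1+(p-1)\rho_0}+(p-1)\sqrt{1-\rho_0}\}^2}{p^2}.
$$

In applications $p$ is often comparable to $\log n$. Since the constant in Theorem 1 is polynomial in $p$, this regime can also be treated.

**Theorem 5.** *Let $F=\mathcal N(0,\rho)$, where $p$ and $\rho$ may depend on $n$. Suppose that $N\to\infty$, $\log p=o(L)$, $r/\log p\to\infty$, and $\lambda_{\min}(\rho)\ge\lambda$ for a constant $\lambda>0$. Suppose also that $p=o(L)$ or that $\rho$ is circulant, for example exchangeable. Then every sequence of protocols with cost $N^{o(1)}$ satisfies*
$$
\mathrm E\psi(S)\le\{1+o(1)\}\,\big|\rho+(2L/p)\rho^2\big|^{1/p},
$$
*and IBOSS attains this bound asymptotically.*

The optimality of IBOSS depends on the covariate distribution. On the cube $[-1,1]^p$, the determinant bound of Wang, Yang and Stufken (2019, Theorem 2) gives $\psi\le1$. The last theorem gives the cost of approaching it.

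**Theorem 6.** *Let $F$ be uniform on $[-1,1]^p$. Every protocol of cost at most $b$ satisfies*
$$
\mathrm E\psi(S)\le1-\frac1{2p}\,(4+270p^3b)^{-1/(p-1)}.
$$
*Conversely, let $2^p$ divide $k$, and let $M\ge2$ be an integer with $M^p\le N$. Then some protocol of cost at most $2M^{p-1}\lceil\log_2M\rceil$ has $\mathrm E\psi(S)\ge1-c_p/M$, where $c_p$ depends only on $p$.*

**Remark 5.** A loss of $\epsilon$ thus costs $\epsilon^{-(p-1)}$ bits per point, up to a logarithmic factor. The exponent agrees with those of Fagin (1999) and Dershowitz, Oshman and Roth (2021) for independent inputs. It shows that the power of $b$ in (3) cannot be lowered. For fixed $k$, the coordinates of an IBOSS point that were not used to select it are asymptotically uniform, so $\limsup\mathrm E\psi\le(p+2)/(3p)<1$. On the cube, a bounded number of bits per point therefore beats IBOSS.

## 5 Numerical illustration

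Table 1 evaluates Theorem 4(iii) at $\rho_0=0.5$, the correlation used in the simulations of Wang, Yang and Stufken (2019). The column $\gamma=0$ is the limiting efficiency of IBOSS. The entries are limits as $L\to\infty$ with $p$ fixed, and should not be read as finite-sample efficiencies.

**Table 1.** Best limiting efficiency with $N^\gamma$ bits per selected point, and the exponent needed for full efficiency.

| $p$ | $\gamma=0$ | $0.01$ | $0.05$ | $0.1$ | $0.2$ | $\gamma^*$ |
|---|---|---|---|---|---|---|
| 2 | 0.866 | 0.948 | 0.997 | 1 | 1 | 0.067 |
| 10 | 0.635 | 0.746 | 0.866 | 0.936 | 0.995 | 0.242 |
| 50 | 0.541 | 0.646 | 0.768 | 0.850 | 0.945 | 0.370 |

## 6 Concluding remarks

For normal covariates, the efficiency that IBOSS loses under correlation is lost by every method with subpolynomial communication between columns. Recovering any fixed part of it takes polynomially many bits per point. For growing $k$, thinning a larger set of coordinatewise extremes is an optimal way to spend them.

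Several questions remain open. The factor $135p^3K^2$ is probably far from sharp, and it is too large for useful bounds at moderate $n$. Theorem 1 applies to other criteria and models, but the resulting design problems have yet to be solved. Finally, Remark 2 shows that hashing can beat nomination when $K$ is large. The tradeoff for nearly collinear covariates, with $K$ a power of $N$, is not determined here.

## Appendix

### A.1 Proof of Theorem 1

Call a function on $\mathbb R^p$ *additive* if it is a sum of functions of one coordinate each. In the following lemma, expectations are under $F$.

**Lemma 1.** *Suppose that (2) holds. Let $g(x)=\prod_jf_j(x_j)$, with each $f_j$ bounded, measurable and nonnegative, and let $\mathrm Eg=1$ and $\mathrm{Var}(g)=V$. There is an additive function $\ell$ with $\ell\le g$ everywhere and*
$$
\mathrm E\ell\ge1-48p^2KV.
$$
*Its summands are bounded by a constant that depends only on $p$.*

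*Proof.* Put $\omega=16p^2KV$. If $\omega\ge1/3$, take $\ell=0$. Otherwise $\mathrm P(g=0)\le V<1/2$, so the smallest median $c_j$ of $f_j$ is positive. Let
$$
t_j=\min(f_j/c_j,\,2)-1\in[-1,1].
$$
Then $t_j$ has median zero.

We first bound $\mathrm Et_j^2$. Resample coordinate $j$ given the others, and mark the new values by primes. We claim that
$$
|t_j-t_j'|\le2(|g-1|+|g'-1|). \tag{5}
$$
This is trivial if $g=g'=0$. Otherwise we may assume $g\le g'$ and $g'>0$. Then $f_j/f_j'=g/g'$, so $1+t_j\ge(g/g')(1+t_j')$, and hence $0\le t_j'-t_j\le2(1-g/g')$. Now $1-g/g'$ is at most $g'-g$ if $g'\ge1$, and at most $1-g$ if $g'<1$. This proves (5).

By (5), $\mathrm E\,\mathrm{Var}(t_j\mid z_{-j})=\frac12\mathrm E(t_j-t_j')^2\le8V$. The other terms in (2) vanish for $t_j$, so $\mathrm{Var}(t_j)\le8KV$. A mean and a median differ by at most one standard deviation, so $\mathrm Et_j^2\le16KV$.

Define
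$$
U=\sum_jt_j,\qquad Q=p\sum_jt_j^2,\qquad c=\prod_jc_j,\qquad \ell=c\,(1+U-Q/4).
$$
Then $\ell$ is additive, $Q\ge(\sum_j|t_j|)^2$ and $\mathrm EQ\le\omega$. Let $U_+$ and $U_-$ be the sums of the positive and negative parts of the $t_j$. Since $U_+U_-\le Q/4$,
$$
g\ge c\prod_j(1+t_j)\ge c(1+U_+)(1-U_-)\ge\ell.
$$

It remains to bound $\mathrm E\ell$. On $\{Q<1\}$ no $t_j$ is truncated and $|U|<1$, so $g\le ce^U\le c(1+U+Q)$. Everywhere, $1+U+Q\ge1+U+U^2\ge3/4$. Put $A=\mathrm E(1+U+Q)\ge3/4$. Since $\mathrm P(Q\ge1)\le\omega$, the Cauchy–Schwarz inequality gives
$$
cA\ge\mathrm E(g;\,Q<1)\ge1-\omega-\sqrt{V\omega}\ge1-\tfrac54\omega.
$$
Therefore
$$
\mathrm E\ell=cA\Big(1-\frac{5\,\mathrm EQ}{4A}\Big)\ge\big(1-\tfrac54\omega\big)\big(1-\tfrac53\omega\big)\ge1-3\omega.
$$
Finally, $1\ge\mathrm E\ell\ge c(3/4-5/12)$ gives $c\le3$, which bounds the summands. ∎

*Proof of Theorem 1.* **Step 1: factorization.** Let $J_1,\dots,J_n$ be uniform on $\{1,\dots,p\}$, independent of each other and of $(Z,R)$. Put $W_i=(J_i,z_{i,-J_i})$ and $W=(W_1,\dots,W_n)$. Let $\mathcal F_i$ be generated by $R$ and the $W_l$ with $l\ne i$. It is independent of $z_i$.

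Given $R$, a transcript $\tau$ occurs exactly when each machine's column is consistent with the bits that machine writes in $\tau$. Thus $1\{\Pi=\tau\}$ is a product of $p$ indicators, one for each column. Given $\mathcal F_i$ and $z_i$, each other row has only one random entry, so the columns are conditionally independent. Consequently
$$
g_\tau(x):=\mathrm P(\Pi=\tau\mid\mathcal F_i,\,z_i=x)^{1/2}
$$
is a product of $[0,1]$-valued functions of the single coordinates of $x$. Integration over the other rows defines it for every $x$, and $\sum_\tau g_\tau(x)^2=1$. Let
$$
\mu_\tau=\int g_\tau\,dF,\qquad V_i=\sum_\tau\mathrm{Var}_F(g_\tau)=1-\sum_\tau\mu_\tau^2.
$$
These quantities are $\mathcal F_i$-measurable.

**Step 2: the information budget.** For bounded $g\ge0$ and any probability measure,
$$
\mathrm{Var}(g)\le\mathrm E\{g^2\log(g^2/\mathrm Eg^2)\}.
$$
Indeed, if $\mathrm Eg^2=1$, Jensen's inequality bounds the right side below by $-2\log\mathrm Eg\ge1-(\mathrm Eg)^2$.

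Apply (2) to each $g_\tau$, apply the last inequality conditionally on $z_{i,-j}$, and sum over $\tau$. In terms of conditional mutual information, this gives
$$
\mathrm EV_i\le K\sum_jI(z_{ij};\Pi\mid\mathcal F_i,z_{i,-j})=pK\,I(z_i;\Pi\mid R,W).
$$
The rows are independent given $(R,W)$, and the transcripts form a prefix-free code given $R$. Hence
$$
\sum_iI(z_i;\Pi\mid R,W)\le I(Z;\Pi\mid R,W)\le H(\Pi\mid R)\le kb\log2, \tag{6}
$$
and so $\sum_i\mathrm EV_i\le pKkb\log2$.

**Step 3: the additive bound.** For $\mu_\tau>0$, let $\ell_\tau$ be the minorant of $g_\tau/\mu_\tau$ from Lemma 1. Its construction is measurable with respect to $\mathcal F_i$. For every $x$,
$$
\sum_\tau\{g_\tau(x)-\mu_\tau\}^2=1+\sum_\tau\mu_\tau^2-2\sum_\tau\mu_\tau g_\tau(x)\le a_i(x):=1+\sum_\tau\mu_\tau^2-2\sum_\tau\mu_\tau^2\ell_\tau(x).
$$
The function $a_i$ is additive with uniformly bounded summands, and
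$$
\int a_i\,dF\le V_i+96p^2KV_i\le97p^2KV_i.
$$

Sum the inequality $g_\tau^2\le2\mu_\tau^2+2(g_\tau-\mu_\tau)^2$ over the transcripts that select row $i$. Since $\mu_\tau^2\le\int g_\tau^2\,dF$,
$$
\mathrm P(i\in S\mid\mathcal F_i,z_i=x)\le2\,\mathrm P(i\in S\mid\mathcal F_i)+2a_i(x).
$$
Averaging over $\mathcal F_i$ and summing over $i$ gives
$$
\frac{d\xi}{dF}(x)=\frac1k\sum_i\mathrm P(i\in S\mid z_i=x)\le\Phi(x):=2+\frac2k\sum_i\mathrm Ea_i(x).
$$
Here $\Phi$ is additive, and $\int\Phi\,dF\le2+194p^3K^2b\log2\le m$. Since $\Phi\ge0$ on all of $\mathbb R^p$, the infima of its summands have a nonnegative sum. Moving constants between the summands makes each of them nonnegative. This proves (3).

**Step 4: the divergence.** The measure $\xi$ is the expectation of the average, over $i\in S$, of the conditional laws of $z_i$ given $(\Pi,R)$. By convexity, and by the argument for (6) without $W$,
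$$
\mathrm{KL}(\xi\|F)\le k^{-1}\sum_iI(z_i;\Pi\mid R)\le b\log2.
$$
The bound $\mathrm{KL}(\xi\|F)\le L$ follows from $d\xi/dF\le N$. ∎

### A.2 Proof of Theorem 2

We use the inequality of Talagrand (1996): a random vector $y$ with law $\nu$ can be coupled with a standard normal vector $y'$ so that $\mathrm E\|y-y'\|^2\le2\,\mathrm{KL}\{\nu\|\mathcal N(0,\mathbf I)\}$.

Draw $x$ from $\xi$, and then draw an index $J$ with probabilities proportional to $\phi_j(x_j)$. Let $w_j=\mathrm P(J=j)$, let $\xi_j$ be the law of $x$ given $J=j$, and let $m_j=\int\phi_j(x_j)\,dF$. Indices with $w_j=0$ are ignored. By (3), $\xi_j$ has density at most $m_j/w_j$ with respect to the probability measure $F_j=\phi_j(x_j)F/m_j$.

Write $\rho^{-1/2}x=x_Jv_J+y$, where $y\perp v_J$. Under $F_j$, as under $F$, the component of $\rho^{-1/2}x$ orthogonal to $v_j$ is standard normal on $v_j^\perp$ and independent of $x_j$. By the chain rule, the expected divergence of the conditional law of $y$ given $(J,x_J)$ from this normal law is at most
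$$
\sum_jw_j\,\mathrm{KL}(\xi_j\|F_j)\le\sum_jw_j\log(m_j/w_j)\le\log m.
$$
Talagrand's inequality, applied conditionally, gives a vector $y'$ that is standard normal on $v_J^\perp$ given $(J,x_J)$ and satisfies $\mathrm E\|y-y'\|^2\le2\log m$.

Let $T_{jj}=\mathrm E(x_j^2;J=j)$. The second moment matrix of $\rho^{1/2}(x_Jv_J+y')$ is at most $\rho T\rho+\rho$. Also $\mathrm EC(S)\preceq\mathrm Exx^{\rm T}$. Minkowski's inequality applied to
$$
G^{1/2}x=G^{1/2}\rho^{1/2}(x_Jv_J+y')+G^{1/2}\rho^{1/2}(y-y')
$$
now gives (4).

It remains to bound $\mathrm{tr}\,T=\mathrm Ex_J^2$. By convexity, data processing and $\xi_j\le\xi/w_j$, the divergence of the law of $x_J$ from $\mathcal N(0,1)$ is at most
$$
\sum_jw_j\,\mathrm{KL}(\xi_j\|F)\le\mathrm{KL}(\xi\|F)+\log p\le\Lambda+\log p.
$$
Talagrand's inequality in one dimension completes the proof. ∎

### A.3 Proof of Theorem 3

Let $u_i=\rho^{-1/2}z_i/\sqrt{2L}$, so that $z_{ij}=\sqrt{2L}\,v_j^{\rm T}u_i$. Let $C_u(S)$ be the analogue of $C(S)$ for these points, and let $\tilde\psi(S)=|pC_u(S)|^{1/p}$. Then
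$$
\psi(S)=(2L/p)\,|\rho|^{1/p}\,\tilde\psi(S). \tag{7}
$$
The density of $u_i$ is $(L/\pi)^{p/2}N^{-\|u\|^2}$. This has two consequences.

(a) A fixed open set that meets the open unit ball contains at least $k$ of the $u_i$ with probability tending to one. Indeed, the count is binomial with mean eventually at least $kN^\eta$, for some $\eta>0$.

(b) For each $\eta>0$, $N\,\mathrm E(\|u_1\|^2;\|u_1\|^2>1+\eta)\to0$. Hence $Y=\max_Sk^{-1}\sum_{i\in S}\|u_i\|^2$ satisfies $\mathrm E(Y-1)_+\to0$.

The arithmetic–geometric mean inequality gives $\tilde\psi\le Y$. By (a), with probability tending to one, there are $r$ points in any fixed neighborhood of each of the $2p$ signed coordinate vectors. Thus $\mathrm E\max_S\tilde\psi(S)\to1$, and the efficiency of any rule is $\mathrm E\tilde\psi(S)+o(1)$.

#### A.3.1 Proof of part (i)

Fix $\eta>0$. A point that IBOSS takes for a large value of covariate $j$ is among the $k$ largest in that column. By (a), with probability tending to one, all such points have $v_j^{\rm T}u_i>1-\eta$. The same holds for small values with $-v_j$ in place of $v_j$. Let $d_i\in\{\pm v_1,\dots,\pm v_p\}$ be the direction for which point $i$ was taken. On this event,
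$$
k^{-1}\sum_{i\in S}\|u_i-d_i\|^2\le Y-1+2\eta.
$$
Each direction occurs $r$ times, and $\sum_jv_jv_j^{\rm T}=\rho$. Therefore $pC_u(S)\to\rho$ in probability. Together with (b), this gives $\mathrm E\tilde\psi(S)\to|\rho|^{1/p}$.

For $0<\alpha'<\min(\alpha,1)$, apply IBOSS to the first $k\lceil N^{\alpha'}\rceil$ rows only. By (1) its cost is eventually below $b$. By what was just proved and (7), its efficiency tends to $\alpha'|\rho|^{1/p}$. This proves the lower bound on $\mathrm{Eff}(b)$.

For the upper bound, take $G=\rho^{-2}$ in (4). Since $\log m=o(L)$, uniformly over protocols of cost at most $b$,
$$
\mathrm E\psi(S)\le\frac{|\rho|^{2/p}}p\,\mathrm E\,\mathrm{tr}\{\rho^{-2}C(S)\}\le\frac{|\rho|^{2/p}}p\{2\Lambda+o(L)\}.
$$
Now use (7) and $\Lambda/L\to\min(\alpha,1)$. ∎

#### A.3.2 Proof of part (ii)

*Upper bound.* Take any sequence of protocols of cost at most $b$, and express their mean designs in the coordinate $u$. Under $F$, the variable $q_j(u)=\|u\|^2-(v_j^{\rm T}u)^2$ is distributed as $\chi^2_{p-1}/(2L)$ and is independent of covariate $j$. By (3), for every $\eta>0$,
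$$
\xi\Big\{\min_jq_j(u)>\gamma+\eta\Big\}\le m\,\mathrm P\{\chi^2_{p-1}>2L(\gamma+\eta)\}=N^{-\eta+o(1)}.
$$
Combine this with (b) and $d\xi/dF\le N$. Every subsequence then has a further subsequence along which $\xi$ converges weakly, together with its second moments, to a probability measure on
$$
\{u:\|u\|\le1,\ \min_jq_j(u)\le\gamma\}.
$$

A point of this set has the form $av_j+w$, with $w\perp v_j$, $\|w\|^2\le\gamma$ and $a^2\le1-\|w\|^2$. It is a convex combination of the points $w\pm(1-\|w\|^2)^{1/2}v_j$, which lie in $\mathcal U_\gamma$. Splitting its mass between them can only increase the second moment matrix. Since $|\cdot|^{1/p}$ is concave and monotone,
$$
\limsup\mathrm E\tilde\psi(S)\le\limsup\Big|p\int uu^{\rm T}d\xi\Big|^{1/p}\le\mathcal E(\gamma).
$$

*Cost of Algorithm 1.* We have $s=kN^{\gamma+o(1)}$, so eventually $k\le2s\le n$. Step 1 takes $p\lceil\log_2\binom n{2s}\rceil=O(sL)$ bits. In Step 2 an entry takes at most $|z_{ij}|+3$ bits, so the expected total for column $j$ is at most
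$$
2ps(\sqrt{2L}+3)+n\,\mathrm E(|z_{1j}|;|z_{1j}|>\sqrt{2L})\le2ps(\sqrt{2L}+3)+k.
$$
The expected length of the transcript is thus $O(sL)=o(kb)$.

*Efficiency of Algorithm 1.* For each $j$ and $\eta>0$, the expected number of rows with $(v_j^{\rm T}u_i)^2>1-\gamma+\eta$ is at most $kN^{\gamma-\eta}=o(s)$. With probability tending to one, all these rows are nominated.

By Carathéodory's theorem and symmetrization, some optimal $\nu$ on $\mathcal U_\gamma$ has finite support and mean zero. Move each support point slightly towards $\pm(1-\gamma/2)^{1/2}v_j$, with the sign and index of its cap. The new point satisfies $\|u\|<1$ and $(v_j^{\rm T}u)^2>1-\gamma$. By (a), with probability tending to one, small disjoint balls around the new points each contain $k$ nominees.

As $k\to\infty$, we can take nominees from these balls in proportions tending to the weights of $\nu$. Hence, for every $\epsilon>0$, with probability tending to one, some set of $k$ nominees has $\tilde\psi\ge\mathcal E(\gamma)-\epsilon$.

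Rounding moves each $u_i$ by $O(L^{-1/2})$. On the event $\{Y\le2\}$, whose probability tends to one, all matrices $C_u(S)$ are bounded and change by $O(L^{-1/2})$, uniformly in $S$. Maximizing the rounded criterion therefore loses only $o(1)$. ∎

### A.4 Proof of Theorem 4

(i) Given $\nu$, assign each point to one cap that contains it. Let $M_j$ be the integral of $uu^{\rm T}$ over the points assigned to $\pm v_j$. These matrices satisfy the constraints.

For the converse we use random signs, as in the proof of the S-lemma by Ben-Tal and Nemirovski (2001). Let $B_j=v_jv_j^{\rm T}-(1-\gamma)\mathbf I$, and choose an orthogonal matrix $O$ such that $O^{\rm T}M_j^{1/2}B_jM_j^{1/2}O$ is diagonal. For a vector $\sigma$ of independent uniform signs, put $y=M_j^{1/2}O\sigma$. Then
$$
\mathrm Eyy^{\rm T}=M_j,\qquad y^{\rm T}B_jy=\mathrm{tr}(B_jM_j)\ge0.
$$
So $y/\|y\|\in\mathcal U_\gamma$ whenever $y\ne0$. Weighting its law by $\|y\|^2$ gives a measure with second moment matrix $M_j$. Summing over $j$ gives the required $\nu$.

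(ii) For $\gamma=0$, the moment matrices are $\rho^{1/2}T\rho^{1/2}$ with $T\succeq0$ diagonal and of trace one. The best choice is $T=\mathbf I/p$, which gives $\mathcal E(0)=|\rho|^{1/p}$. By Hadamard's inequality this is less than one unless $\rho=\mathbf I$.

Next, $\mathcal E(\gamma)=1$ exactly when the constraints in (i) can be met with $\sum_jM_j=\mathbf I/p$. By compactness the set of such $\gamma$ is closed. It contains $1-1/p$, as is seen by taking $M_1=\mathbf I/p$ and all other $M_j=0$.

(iii) Let $d_0=\mathbf 1/\sqrt p$. Then $v_j=d_0\cos\theta_0+d_j\sin\theta_0$, where $d_1,\dots,d_p$ are the unit vertices of a centered regular simplex in $d_0^\perp$. The points $d_0\cos\theta+d_j\sin\theta$ lie in $\mathcal U_\gamma$. With equal weights, their moment matrix has eigenvalue $\cos^2\theta$ once and eigenvalue $\sin^2\theta/(p-1)$ with multiplicity $p-1$. This attains the stated value.

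If $\cos^2\theta=1/p$, the value is one and is optimal. Otherwise every point of $\mathcal U_\gamma$ makes an angle of at most $\theta$ with the line through $d_0$. Any moment matrix $M$ then has $a=d_0^{\rm T}Md_0\ge\cos^2\theta>1/p$, and
$$
|M|\le a\{(1-a)/(p-1)\}^{p-1}.
$$
The right side decreases for $a\ge1/p$, which proves optimality. Finally, $1-\gamma^*=\cos^2(\arccos p^{-1/2}-\theta_0)$, and expanding the cosine gives the formula. ∎

### A.5 Proof of Theorem 5

Let $t=2L/p$ and $\Omega=\rho+t\rho^2$.

*Upper bound.* We may take $K=p/\lambda$. Thus in Theorem 2, $\log m=o(L)$ and $\mathrm{tr}\,T\le\{1+o(1)\}pt$. Take $G=\Omega^{-1}$.

The diagonal entries of $\rho G\rho=\rho(\mathbf I+t\rho)^{-1}$ are equal if $\rho$ is circulant. In general they lie between $\lambda/(1+t\lambda)$ and $1/t$, so their ratios tend to one if $p=o(L)$. In either case,
$$
\mathrm{tr}\{G(\rho+\rho T\rho)\}\le\{1+o(1)\}\,\mathrm{tr}(G\Omega)=\{1+o(1)\}p.
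$$
Also $2\lambda_{\max}(G\rho)\log m\le2\log m/(t\lambda)=o(p)$. The bound follows from (4) and $\psi(S)\le|\Omega|^{1/p}\,\mathrm{tr}\{GC(S)\}/p$.

*Attainment.* Fix $\eta\in(0,1/3)$ and let $x\sim F$. Choose $a$ with $\mathrm P(x_1>a)=(1-\eta)r/n$. Then $a^2\sim2L$, and the event $A_j=\{|x_j|>a\}$ has probability $(1-\eta)/(pN)=N^{-1+o(1)}$.

By the binomial Chernoff bound and $r/\log p\to\infty$, with probability tending to one none of the $2p$ tails beyond $\pm a$ contains more than $r$ rows. IBOSS then selects every row that lies in some $A_j$.

Let $A_j'$ be the part of $A_j$ on which no other $A_l$ occurs and $x^{\rm T}\rho^{-1}x\le8(p+L)$. These events are disjoint. For $l\ne j$ we have $|\rho_{jl}|\le1-\lambda$, so considering $x_j\pm x_l$ gives
$$
\mathrm P(A_j\cap A_l)\le2\exp\{-a^2/(2-\lambda)\}.
$$
Also $\mathrm P\{\chi_p^2>8(p+L)\}\le N^{-2}$. Hence eventually $\mathrm P(A_j\setminus A_j'\mid A_j)\le N^{-c}$, for a constant $c>0$.

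Put $\zeta=(1,x^{\rm T}\Omega^{-1/2})^{\rm T}$, so that $\|\zeta\|^2\le1+x^{\rm T}\rho^{-1}x/(1+t\lambda)$. Then $\|\zeta\|^2\le9p/\lambda$ on $A_j'$, and $\mathrm E(\|\zeta\|^4\mid A_j)=O\{(p+L)^2\}=N^{o(1)}$. By the Cauchy–Schwarz inequality, $A_j\setminus A_j'$ contributes $o(1)$ in norm to $\mathrm E(\zeta\zeta^{\rm T}\mid A_j)$, uniformly in $j$. Moreover, $\mathrm E(x\mid A_j)=0$ and
$$
\frac1p\sum_j\mathrm E(xx^{\rm T}\mid A_j)=\rho+\frac{\mathrm E(x_1^2\mid A_1)-1}p\,\rho^2\succeq\{1-o(1)\}\Omega.
$$
With $A'=\bigcup_jA_j'$, it follows that eventually $n\,\mathrm E(\zeta\zeta^{\rm T};A')\succeq(1-2\eta)k\,\mathbf I$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and let $\mu=\lambda_{\min}(\mathrm EX)$. Then
$$
\mathrm P\{\lambda_{\min}(X)\le(1-\eta)\mu\}\le d\exp\{-\eta^2\mu/(2B)\}.
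$$
Apply this to the sum of $\zeta_i\zeta_i^{\rm T}$ over the rows in $A'$. Here $d=p+1$, and $\mu/B$ is at least a constant multiple of $r$. So with probability tending to one, $k^{-1}\sum_{i\in S}\zeta_i\zeta_i^{\rm T}\succeq(1-3\eta)\mathbf I$. Taking the Schur complement of the first entry gives $C(S)\succeq(1-3\eta)\Omega$. Since $\eta$ is arbitrary, the result follows. ∎

### A.6 Proof of Theorem 6

Here $K=1$. Put $\epsilon=(2m)^{-1/(p-1)}$. By (3) and the independence of the coordinates,
$$
\xi\Big\{\min_j|x_j|\ge1-\epsilon\Big\}\le m\epsilon^{p-1}=\tfrac12.
$$
Outside this set $\|x\|^2\le p-\epsilon$. Hence $\mathrm E\psi(S)\le p^{-1}\int\|x\|^2d\xi\le1-\epsilon/(2p)$.

For the converse, form $k$ disjoint batches of $M^p$ rows, and assign each corner of the cube to $k/2^p$ batches. Within a batch, the machines act in the order $j=1,\dots,p$. Machine $j$ divides the surviving rows into consecutive groups of $M$. In each group it names the row whose $j$th coordinate is closest to that of the corner, and only the named rows survive.

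One row per batch remains, at a cost of $\sum_jM^{p-j}\lceil\log_2M\rceil\le2M^{p-1}\lceil\log_2M\rceil$ bits. Because the columns are independent, each coordinate of that row has expected distance $2/(M+1)$ from the corner's. The corners have mean zero and covariance matrix $\mathbf I$. Hence $\mathrm E\|C(S)-\mathbf I\|\le c_p/M$ in operator norm, and $\psi(S)\ge\lambda_{\min}\{C(S)\}\ge1-\|C(S)-\mathbf I\|$ completes the proof. ∎
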